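# A Short Proof of the Characterization of Exact Post-hoc p-values for Group Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koning [2024] showed that dividing the group average of a non-negative statistic by its observed value gives an exact post-hoc p-value for group invariance, and that every exact post-hoc p-value arises in this way. His theorem only requires the data to be invariant through the statistic. We prove it at this full strength with two equalities and one substitution. The idea is to randomize the observed statistic, leave the group average as it is, and let the two cancel at each data point. No orbit-by-orbit argument, preliminary characterization of e-values, or topology on the sample space is needed. The same two equalities give exactness under a strictly weaker condition, as well as anytime validity.

**Keywords:** group invariance, exchangeability, e-values, post-hoc p-values, test martingales.

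## 1 Introduction

Take observations $Y=(X_1,\dots,X_n)$ and the null hypothesis

$$H_0:\ \text{reordering } X_1,\dots,X_n \text{ does not change the distribution of } Y.$$

If the significance level may be picked after seeing the data, a p-value $\mathfrak p$ is judged by the quantity

$$\mathbb E\Big[\sup_{\alpha>0}\ \mathbb I\{\mathfrak p(Y)\le\alpha\}/\alpha\Big]=\mathbb E\big[1/\mathfrak p(Y)\big]. \tag{1}$$

It is an *exact post-hoc p-value* if (1) equals one under every null distribution. Its reciprocal is then an exact e-value.

One way to obtain such a p-value is to average a non-negative statistic $T$ over all reorderings of the data and divide by its observed value. With a compact group $\mathcal G$ in place of the permutations, this reads

$$\mathfrak p_T(y)=\frac{\overline T(y)}{T(y)},\qquad \overline T(y)=\mathbb E\,T(\overline Gy),\qquad \overline G\sim\mathrm{Unif}(\mathcal G). \tag{2}$$

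The main theorem of Koning [2024, Theorem 2] has two parts. First, $\mathfrak p_T$ is exact even if $Y$ is only *invariant through* $T$, meaning that $T(Y)$ and $T(\overline GY)$ have the same distribution given the orbit of $Y$. Second, there are no other exact post-hoc p-values. This note gives a shorter proof of both parts.

### 1.1 Contributions

Our proof of the first part is

$$\mathbb E\,\frac{T(Y)}{\overline T(Y)}=\mathbb E\,\frac{T(\overline GY)}{\overline T(Y)}=1. \tag{3}$$

The first equality is the hypothesis, since the denominator depends only on the orbit. The second holds for any $Y$ whatsoever, since integrating out $\overline G$ turns the numerator into the denominator.

For the second part we substitute the null variable $\overline Gy$ into (1). Exactness then says that $T=1/\mathfrak p$ has $\overline T(y)=1$, so that $\mathfrak p=\mathfrak p_T$. Appendix A.1 gives the complete proof, which is hardly longer than this description.

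Two by-products follow. The argument only involves the joint distribution of a numerator and a denominator, so conditioning on the orbit can be replaced by conditioning on the single number $\overline T(Y)$ (Section 2.4). Moreover, inserting a weight into (3) gives the martingale property of the sequential version (Section 3).

### 1.2 Related literature

The theorem and the notion of invariance through a statistic are due to Koning [2024]. His proof fixes an orbit, establishes exactness there, and mixes over orbits. A later version of that paper [Koning, rev.] first characterizes e-values by their expectations under the uniform distribution on each orbit, and then deduces the ratio form. Larsson et al. [2026, Section 5] characterize the e-values for the null of full invariance, using averaging operations on functions and on measures. They too work without a topology on the sample space. We compare these routes with ours in Section 2.3.

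Our tools are not new. Replacing the data by a randomly transformed copy is the standard device for proving validity of randomization tests [Hoeffding, 1952, Hemerik and Goeman, 2018, Koning and Hemerik, 2023]. The constancy of $\overline T$ on orbits, the use of Tonelli's theorem, and the choice $T=1/\mathfrak p$ all appear in Koning's proof. Our contribution is to arrange them so that the other steps become unnecessary.

For permutations, dividing a score by its average is also the basis of conformal e-prediction [Vovk, 2025]. General background on e-values can be found in Ramdas and Wang [2025].

### 1.3 Notation and underlying assumptions

The sample space $\mathcal Y$ is any measurable space, and all statistics are measurable. The group $\mathcal G$ is compact, Hausdorff and second countable, and its action $(G,y)\mapsto Gy$ is jointly measurable. This includes the setting of Koning [2024], where the action is continuous on a second countable locally compact Hausdorff space.

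We write $\overline G$ for a draw from the Haar probability measure on $\mathcal G$, independent of the data. It satisfies

$$\overline GG\overset d=\overline G\overset d=G\overline G,\qquad G\in\mathcal G. \tag{4}$$

We use the conventions $c/0=\infty$ and $c/\infty=0$ for $0<c<\infty$.

## 2 Exact post-hoc p-values for group invariance

### 2.1 Group invariance

The orbit of $y$ is $O_y=\{Gy:G\in\mathcal G\}$. The set of orbits carries the usual quotient $\sigma$-algebra. A measurable function of $O_y$ is thus the same thing as a measurable function of $y$ that is constant on orbits.

**Definition 1** (Invariance through a statistic; Koning, 2024)**.** *A random variable $Y$ is $\mathcal G$ invariant through a statistic $S$ if $S(Y)$ and $S(\overline GY)$ have the same conditional distribution given $O_Y$. That is,*

$$\big(S(Y),O_Y\big)\overset d=\big(S(\overline GY),O_Y\big). \tag{5}$$

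The two phrasings agree by the definition of conditional probability. Koning [2024] asks for equality of the conditional distributions on every orbit, whereas (5) needs it only almost surely.

The variable $Y$ is *$\mathcal G$ invariant* if $GY\overset d=Y$ for all $G\in\mathcal G$. By (4), this is equivalent to $\overline GY\overset d=Y$. As $O_{\overline GY}=O_Y$, invariance implies (5) for every $S$, and it is equivalent to (5) when $S$ is the identity map.

### 2.2 The characterization

By a *test statistic* we mean a measurable $T:\mathcal Y\to[0,\infty]$ with $0<\overline T(y)<\infty$ for all $y$. This is the integrability condition of Koning [2024].

**Theorem 1** (Koning, 2024, Theorem 2)**.**

*(i) If $T$ is a test statistic and $Y$ is $\mathcal G$ invariant through $T$, then $\mathbb E[1/\mathfrak p_T(Y)]=1$.*

*(ii) Let $S$ be any statistic and let $\mathfrak p:\mathcal Y\to[0,\infty]$ be measurable. If $\mathbb E[1/\mathfrak p(Y)]=1$ for every $Y$ that is $\mathcal G$ invariant through $S$, then $\mathfrak p=\mathfrak p_T$ for some test statistic $T$.*

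The proof is in Appendix A.1. In part (ii), the choice $S=\mathfrak p$ is the case written out by Koning, and the identity map gives the null of ordinary invariance.

**Remark 1.** We allow $T=\infty$ so that (ii) also holds at points where $\mathfrak p=0$. If a finite statistic is preferred, one can reset $T$ to zero at those points. They have probability zero under every null distribution, including that of $\overline Gy$, because $1/\mathfrak p$ has a finite mean. Hence $\overline T$ is unchanged, and $\mathfrak p=\mathfrak p_T$ almost surely under every null distribution.

### 2.3 Comparison with earlier proofs

*The orbit-by-orbit route.* For part (i), Koning [2024, Appendix D.2] moves the denominator outside the expectation over the data. This requires the denominator to be constant, so the argument takes place on a single orbit with a base point. It then removes an outer expectation from the numerator and mixes over orbits. For data that is only invariant through $T$, the variable on the orbit must be read as a draw from the conditional distribution of $Y$, so this route presupposes a disintegration.

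In (3) the denominator only leaves the integral over $\overline G$, on which it never depended. The cancellation occurs at each value of $Y$, so the disintegration, the base point and the mixing all disappear.

For part (ii), Koning starts from a uniform variable on an orbit, inserts an additional group average, and removes the outer expectation again. If that variable is written as $\overline Gy$, its expectation already is the required group average. In total, the constancy of group averages on orbits is used once here and three times there.

*The route through a criterion.* Alternatively, one can first show that an e-value is exact for $\mathcal G$ invariance precisely when its group average is identically one, and then check this for $T/\overline T$. This is the order followed by Koning [rev.], and it is also how one obtains (2) from the averaging operations of Larsson et al. [2026].

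That criterion concerns fully invariant data. To reach part (i) from it, one must still show that invariance through $T$ allows $Y$ to be replaced by $\overline GY$ in the mean of $T/\overline T$. This extra step is the first equality of (3). Once it is available, the criterion is no longer needed.

For fully invariant data the second route is already short, and our saving over it is small. The advantage of (3) is that it proves the stronger statement with no intermediate result.

### 2.4 A weaker condition

The orbit enters (3) only through $\overline T(Y)$. This gives the following strengthening of part (i), proved in Appendix A.2.

**Proposition 1.** *Let $T$ be a test statistic. Then $\mathbb E[1/\mathfrak p_T(Y)]=1$ whenever*

$$\big(T(Y),\overline T(Y)\big)\overset d=\big(T(\overline GY),\overline T(Y)\big). \tag{6}$$

Example 1 shows that (6) is strictly weaker than invariance through $T$. Example 2 shows that its second coordinate cannot be dropped. Koning [rev., Remark 1] makes the analogous point for traditional tests, crediting a discussion with Adam Kashlak.

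**Example 1** (Signs)**.** Let $\mathcal G=\{-1,1\}$ act on $\mathbb R\setminus\{0\}$ by multiplication, and let $T(y)=\mathbb I\{y>0\}$, so that $\overline T=1/2$. Invariance through $T$ says that the sign of $Y$ is a fair coin given $|Y|$, which means that $Y$ is symmetric. Condition (6) only asks that $\mathbb P(Y>0)=1/2$. It holds, for instance, if $Y$ is uniform on $\{1,-2\}$.

**Example 2** (Equal marginals)**.** Let $\mathcal G$ permute the two coordinates of $[0,\infty)^2\setminus\{0\}$, let $T(y)=y_1$, and let $Y$ be uniform on $\{(1,0),(2,1),(0,2)\}$. Both $T(Y)$ and $T(\overline GY)$ are uniform on $\{0,1,2\}$. However, $\overline T(y)=(y_1+y_2)/2$, so

$$\mathbb E[1/\mathfrak p_T(Y)]=\tfrac13\big(2+\tfrac43+0\big)=\tfrac{10}9>1.$$

## 3 Post-hoc anytime validity

Let $X^n$ be the data at time $n$, acted on by a compact group $\mathcal F_n$. Let $Z_n$ be the information that may be inspected at that time, where $Z_0$ is constant and $\sigma(Z_{n-1})\subseteq\sigma(Z_n)$.

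We let $\mathcal F_n$ act on $Y_n=(Z_{n-1},X^n)$ through the second coordinate only. Conditioning on the orbit of $Y_n$ then means conditioning on both the past information and the orbit of $X^n$. Given finite test statistics $T_n$, with averages $\overline T_n$ over $\mathcal F_n$, define

$$\mathfrak p_n=\prod_{i=1}^n\frac{\overline T_i(Y_i)}{T_i(Y_i)}.$$

**Theorem 2.** *Suppose that, for every $n$, the variable $Y_n$ is $\mathcal F_n$ invariant through $T_n$ and $\mathfrak p_n$ is $\sigma(Z_n)$-measurable. Then $(1/\mathfrak p_n)_{n\ge1}$ is a martingale with mean one for the filtration $(\sigma(Z_n))_{n\ge1}$. Moreover, $\mathbb E[1/\mathfrak p_\tau]\le1$ for every finite stopping time $\tau$, with equality if $\tau$ is bounded.*

The proof is in Appendix A.3. The p-process of Koning [2024, Theorem 4] is the case $Z_n=S_n(X^n)$ with $T_n(z,x)$ a function of $(z,S_n(x))$. Adaptedness is implicit there in speaking of a p-process for this filtration. We state it as an assumption because $\overline T_n$ depends on an orbit, which $Z_n$ need not reveal.

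## A Proofs

### A.1 Proof of Theorem 1

*Proof.* (i) The function $\overline T$ is measurable by Tonelli's theorem, and it is constant on orbits because $\overline GG\overset d=\overline G$. So $\overline T(Y)$ is a measurable function of $O_Y$, and (5) with $S=T$ gives the first equality in

$$\mathbb E\,\frac{T(Y)}{\overline T(Y)}=\mathbb E\,\frac{T(\overline GY)}{\overline T(Y)}=\mathbb E\,\frac{\overline T(Y)}{\overline T(Y)}=1.$$

The second equality integrates out the independent variable $\overline G$, again by Tonelli's theorem.

(ii) Put $T=1/\mathfrak p$. Fix $y\in\mathcal Y$ and let $Y$ be an independent copy of $\overline Gy$. Its orbit is non-random, and $\overline GY\overset d=Y$ by (4), so $Y$ is invariant through $S$. Therefore $\overline T(y)=\mathbb E[1/\mathfrak p(Y)]=1$. As $y$ was arbitrary, $T$ is a test statistic and $\mathfrak p_T=1/T=\mathfrak p$. □

### A.2 Proof of Proposition 1

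*Proof.* Dividing the first coordinate by the second on both sides of (6) gives the first equality of (3). The second equality of (3) follows by integrating out $\overline G$. □

### A.3 Proof of Theorem 2

*Proof.* Write $M_n=1/\mathfrak p_n$ and $M_0=1$, and let $A\in\sigma(Z_{n-1})$. The weight $W=\mathbb I_AM_{n-1}$ is a non-negative measurable function of $Z_{n-1}$, and hence of the orbit of $Y_n$. Let $\overline F_n\sim\mathrm{Unif}(\mathcal F_n)$ be independent of the data. The two steps of Appendix A.1(i) give

$$\mathbb E[\mathbb I_AM_n]=\mathbb E\left[W\,\frac{T_n(Y_n)}{\overline T_n(Y_n)}\right]=\mathbb E\left[W\,\frac{T_n(\overline F_nY_n)}{\overline T_n(Y_n)}\right]=\mathbb E\,W=\mathbb E[\mathbb I_AM_{n-1}].$$

Taking $A$ to be the sure event shows that $\mathbb EM_n=1$ for all $n$. The display is then the martingale property.

Taking $A=\{\tau\ge n\}$ shows that $\mathbb EM_{\tau\wedge n}=\mathbb EM_{\tau\wedge(n-1)}$, so $\mathbb EM_{\tau\wedge n}=1$ for all $n$. This settles bounded stopping times. For finite $\tau$, Fatou's lemma gives $\mathbb EM_\tau\le1$. □
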